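# What Do Separate Keys and Queries Cost? Sharp Task Complexities for In-Context Learning of Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) proved that a linear attention layer, written as one matrix and pretrained by SGD, learns linear regression in context from a dimension-independent number of tasks. We determine how far this guarantee can be improved. In the worst case over covariances of bounded trace, one-pass gradient methods need $\Theta((N/\varepsilon)^3)$ tasks to reach excess risk $\varepsilon$ at context length $N$. Weight decay on the single matrix needs the same number. Weight decay on separate key and query matrices needs $\Theta((N/\varepsilon)^4)$ tasks, even if its strength is chosen in hindsight. The gap is polynomial on every power-law spectrum, where we find the exact exponents. Finally, a cap on the spectral norm removes the gap and lowers the worst-case complexity to $\Theta(N^2/\varepsilon^3)$.

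## 1 Introduction

A pretrained transformer can often solve a new task from examples placed in its prompt, an ability called *in-context learning* (ICL). Linear regression is a standard test case (Garg et al., 2022; Raventós et al., 2023). There, a restricted linear attention layer performs one preconditioned gradient step on the context (Ahn et al., 2023; Zhang et al., 2024).

Wu et al. (2024) bounded the number of tasks that SGD needs to learn this preconditioner. Their bound depends on the spectrum of the covariates and not on their dimension. It has no accompanying lower bound. It also treats the preconditioner as one free matrix, whereas attention stores it as a product of keys, queries and values. They left the original parameterization open.

**Our contributions.** Our first contribution is **the exact worst-case task complexity of one-pass pretraining** (Theorem 4.1). The bound of Wu et al. is worst-case optimal up to a logarithm, and no stepsize schedule, momentum or averaging improves it. Reusing tasks cannot remove the cubic dependence on $N$ either (Theorem 4.2).

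Our second contribution is **a polynomial separation between the two parameterizations under weight decay** (Theorems 5.2 and 5.3). The lower bounds hold at every local minimum, for any number of full-width heads, and for all regularization strengths at once.

We also give **a regularizer that saves a factor of $N$ over SGD** (Theorem 5.4). In the table, each entry is both an upper and a lower bound on the number of tasks.

| Pretraining rule | Excess risk $\varepsilon$, worst spectrum | Bayes rate, spectrum $i^{-a}$ |
|---|---|---|
| One-pass SGD on one matrix | $(N/\varepsilon)^3$ | $N^3$, up to logarithms |
| Weight decay on one matrix | $(N/\varepsilon)^3$ | $N^{1+2/a}$ |
| Weight decay on keys and queries | $(N/\varepsilon)^4$ | $N^{(1+1/a)^2}$ |
| Either penalty with a spectral cap | $N^2/\varepsilon^3$ | not studied |

## 2 Related Work

**Task complexity of ICL.** Bai et al. (2023) give upper bounds that grow with the number of parameters, a dependence that Wu et al. (2024) remove for one linear layer. Lu et al. (2024) and Letey et al. (2025) derive asymptotic learning curves for ridge-regularized linear attention with order $d^2$ prompts. These last three works merge keys and queries. For general least squares, Zou et al. (2021) and Wu et al. (2022) prove lower bounds for SGD with particular schedules.

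**Factorized attention.** Weight decay on two factors penalizes the nuclear norm of their product (Srebro et al., 2004). Kobayashi et al. (2024) develop this observation for attention and report that it can hurt language models. Boncoraglio et al. (2025) find that factorization helps when tokens are isotropic and the target has low rank. In ICL the target has high rank, and we prove that the ordering reverses.

**Limits of regularization.** Salakhutdinov and Srebro (2010) show that nonuniform sampling harms the nuclear norm in matrix completion. Bellec (2018) introduces the *noise barrier*, which says that a weak convex penalty forces a large in-sample error. Bartlett et al. (2020) study interpolation through low-variance directions. Our lower bound builds on the last two ideas. The additional difficulty is to control out-of-sample error for all penalty strengths when there are far more parameters than tasks.

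## 3 Preliminaries

**Linear regression with a Gaussian prior.** We use the model of Wu et al. (2024) with unit prior and noise variances.

**Assumption 1.** A task is a vector $\beta\sim\mathcal N(0,I_d)$. Given $\beta$, draw $N+1$ independent pairs with $x\sim\mathcal N(0,H)$ and $y\mid x\sim\mathcal N(\beta^\top x,1)$. The first $N$ pairs form the context $(X,\mathbf y)$ and the last is the query $(x,y)$. Here $H\succ0$, $\operatorname{tr}H\le1$, and $d$ is finite but arbitrary.

We work in a basis where $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$.

**The attention model.** Put $u=X^\top\mathbf y/N$ and $\Phi=xu^\top$. The model with parameter $\Gamma\in\mathbb R^{d\times d}$ predicts $x^\top\Gamma u=\langle\Phi,\Gamma\rangle$.

**ICL risk.** Let $R(\Gamma)=\mathbb E(y-\langle\Phi,\Gamma\rangle)^2$ and $\Delta=R-\min R$. Let $\Sigma$ be the second-moment operator of $\Phi$. Theorem 3.1 of Wu et al. (2024) gives
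$$
\Delta(\Gamma)=\|\Gamma-\Gamma^*\|_\Sigma^2,\qquad \Gamma^*=\operatorname{diag}(g_i),\qquad (\Sigma\Lambda)_{ij}=\lambda_i\tilde\lambda_j\Lambda_{ij},\tag{1}
$$
where $1/g_i=(1+\operatorname{tr}H)/N+(1+1/N)\lambda_i$ and $\tilde\lambda_i=\lambda_i/g_i$.

**Notation.** We write $\|\Lambda\|_A^2=\langle\Lambda,A\Lambda\rangle$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c,C,N_0,\varepsilon_0$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute.

## 4 The Task Complexity of the Linear Parameterization

**Pretraining dataset.** We observe $T$ independent copies $(\Phi_t,y_t)$ of $(\Phi,y)$, one per task. The empirical version of $R$ is $\hat R$.

**Pretraining rule.** A *one-pass gradient method* starts at $\Gamma_0=0$ and computes
$$
G_t=(y_t-\langle\Phi_t,\Gamma_{t-1}\rangle)\Phi_t,\qquad \Gamma_t=\sum_{j\le t}c_{tj}G_j,\tag{2}
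$$
with arbitrary deterministic real coefficients. This includes any deterministic schedule of stepsizes, momentum, weight decay, batch sizes and iterate averaging. Both theorems of this section are proved in Appendix B.

**Theorem 4.1 (One-pass pretraining).** *Let $N,T\ge1$.*

1. *There are coefficients, depending only on $N$ and $T$, such that $\mathbb E\Delta(\Gamma_T)\lesssim\min\{1,N/T^{1/3}\}$ for every $H$.*
2. *There is an $H$ such that $\mathbb E\Delta(\Gamma_T)\gtrsim\min\{1,N/T^{1/3}\}$ for every choice of coefficients.*

To compare with Theorem 4.1 of Wu et al., let $\gamma_0$ be their initial stepsize, $T_{\rm eff}=T/\log T\ge N^3$ and $h=\gamma_0T_{\rm eff}$. Their bias term is at most $\sum_iN\lambda_i^2e^{-h\lambda_i^2/N}\le N^{3/2}h^{-1/2}$, and their variance term is $O(\gamma_0)$. Balancing the two gives $N/T_{\rm eff}^{1/3}$. So within the class (2), only the logarithm in their worst-case bound can be improved.

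The next result covers multiple passes, data-dependent stepsizes and other losses.

**Theorem 4.2 (Reusing tasks).** *Let $N\ge N_0$, $\varepsilon\le\varepsilon_0$ and $T\le cN^3/\varepsilon^2$. There is an $H$ for which, with probability at least $0.9$, every $\Gamma\in\operatorname{span}\{\Phi_1,\dots,\Phi_T\}$ has $\Delta(\Gamma)>\varepsilon$.*

## 5 The Task Complexity of the Key–Query Parameterization

**Weight decay.** With the zero blocks imposed by Wu et al., a linear attention layer with any number of heads computes $\Gamma=\sum_hv_hQ_h^\top K_h$. Here $v_h\in\mathbb R$ and $Q_h,K_h\in\mathbb R^{d'\times d}$ with $d'\ge d$. Its training objective under weight decay $\eta>0$ is
$$
\hat R\Big(\sum_hv_hQ_h^\top K_h\Big)+\frac\eta2\sum_h\big(\|Q_h\|_2^2+\|K_h\|_2^2\big).\tag{3}
$$
The values $v_h$ may be fixed, or trained with any penalty of their own. We study (3) through the convex problems
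$$
\hat\Gamma\in\arg\min_\Gamma\ \hat R(\Gamma)+\eta\|\Gamma\|_p^p,\qquad p\in\{1,2\}.\tag{4}
$$
The case $p=2$ is weight decay in the linear parameterization. The following reduction is essentially known (Bach et al., 2008; Kobayashi et al., 2024) and is proved in Appendix C.

**Proposition 5.1.** *At any point where (3) is second-order stationary in the keys and queries, $\Gamma$ solves (4) with $p=1$ and some positive weight. If all $v_h=1$, the weight can be taken to be $\eta$.*

Our main result follows. All theorems of this section are proved in Appendix F.

**Theorem 5.2 (Worst-case spectrum).** *Let $p\in\{1,2\}$, $N\ge N_0$ and $\varepsilon\le\varepsilon_0$.*

1. *Suppose $T\ge C(N/\varepsilon)^{2+2/p}$. There is an $\eta=\eta(N,\varepsilon,p)$ such that, for every $H$, all solutions of (4) have $\Delta(\hat\Gamma)\le\varepsilon$ with probability at least $0.9$.*
2. *Suppose $T\le c(N/\varepsilon)^{2+2/p}$. There is an $H$ for which, with probability at least $0.9$, all solutions of (4) for all $\eta>0$ have $\Delta(\hat\Gamma)>\varepsilon$.*

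Thus the cubic guarantee does not extend to the original parameterization trained to convergence with weight decay. For $(N/\varepsilon)^3\ll T\ll(N/\varepsilon)^4$, one pass of SGD on $\Gamma$ succeeds on an instance where every local minimum of (3) fails.

The hard covariance above depends on $N$, $\varepsilon$ and $T$, but the separation also occurs on fixed spectra. For $\lambda_i\propto i^{-a}$, the risks of $\Gamma^*$ and of the Bayes predictor both exceed the noise variance by order $\varepsilon_N=N^{1/a-1}$ (Wu et al., 2024, Section 5). A pretrained model therefore attains the Bayes rate exactly when $\Delta=O(\varepsilon_N)$.

**Theorem 5.3 (Polynomial spectrum).** *Fix $a>1$ and $A>0$, and let all constants depend on them. Let $\lambda_i=i^{-a}/\zeta(a)$, $N\ge N_0$ and $d\ge N^5$. Put*
$$
T_2=N^{1+2/a},\qquad T_1=N^{1+2/a+1/a^2}.
$$

1. *If $T\ge CT_p$, then for a suitable deterministic $\eta$, all solutions of (4) have $\Delta(\hat\Gamma)\le A\varepsilon_N$ with probability at least $0.9$.*
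2. *If $T\le cT_p$, then with probability at least $0.9$, all solutions of (4) for all $\eta>0$ have $\Delta(\hat\Gamma)>A\varepsilon_N$.*
3. *SGD started at zero, with deterministic stepsizes in $[0,1/\operatorname{tr}\Sigma]$, needs $T\gtrsim N^3$ to reach $\mathbb E\Delta(\Gamma_T)\le A\varepsilon_N$.*

Part 3 covers the stepsizes of Wu et al., whose Corollary 4.2 shows that $T/\log T\gg N^3$ suffices. Weight decay on $\Gamma$ improves this exponent for every $a$. Separating keys from queries then costs a factor $N^{1/a^2}$, which makes it worse than SGD when $a<(1+\sqrt3)/2$.

**A spectral cap.** We always have $\|\Gamma^*\|_{\rm op}\le N$. Enforcing this bound helps both parameterizations. Call a rule *equivariant* if, for every orthogonal $U$, replacing each query $x_t$ by $Ux_t$ changes its output from $\hat\Gamma$ to $U\hat\Gamma$ in distribution. An example is the minimizer of least Frobenius norm under any convex, orthogonally invariant penalty or constraint.

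**Theorem 5.4 (Capped weight decay).** *Let $p\in\{1,2\}$, $N\ge N_0$ and $\varepsilon\le\varepsilon_0$.*

1. *If (4) is restricted to $\|\Gamma\|_{\rm op}\le N$, the conclusion of Theorem 5.2(1) holds once $T\ge CN^2/\varepsilon^3$.*
2. *If $T\le cN^2/\varepsilon^3$, there is an $H$ on which each equivariant rule has $\Delta(\hat\Gamma)>\varepsilon$ with probability at least $0.9$.*

Part 2 uses the symmetry argument of Ng (2004) and Li et al. (2021). Like our other lower bounds, it concerns a class of training rules. A learner that is told formula (1) could instead estimate $H$ and substitute it.

## 6 Technique Overview

We explain the lower bound in Theorem 5.2. The covariance has five large eigenvalues, a *bulk* of $s\asymp N/\varepsilon$ eigenvalues of order $1/s$, and a long *tail*. An accurate model must have diagonal entries of order $N$ on the bulk. Its Frobenius norm is then at least of order $N\sqrt s$, and its nuclear norm at least of order $Ns$.

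**Key idea 1: memorization has low rank.** The tail of a query identifies its task, and the five leading coordinates of $u$ are rarely all small. Pairing them fits all $T$ labels with a rank-five matrix whose norm is $O(\sqrt T)$ for both values of $p$. No solution of (4) has a larger norm than this interpolator. At constant accuracy this already requires $\sqrt T\gtrsim N^{3/2}$ for $p=2$ and $\sqrt T\gtrsim N^2$ for $p=1$. The spectral cap helps because it excludes this interpolator once $T\gg N^2$.

**Key idea 2: two noise barriers.** The sharp dependence on $\varepsilon$ needs the stronger bound $\|\hat\Gamma\|_p\lesssim\varepsilon\sqrt T$. We show that an accurate solution cannot have a small training loss. Comparing it with the interpolator then bounds the penalty weight from below, and hence the norm from above. This norm bound lets us show that the training residual still correlates with the first $O(\varepsilon T)$ coordinates of the query. The optimality condition turns that correlation into a second lower bound on the weight, which gives the claim.

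## 7 Conclusion

Dimension-free pretraining by one-pass gradient methods costs $(N/\varepsilon)^3$ tasks. Weight decay on separate keys and queries raises the cost to $(N/\varepsilon)^4$, while a spectral cap lowers it to $N^2/\varepsilon^3$. Our separation concerns converged, regularized training. The exact task complexity of one-pass or early-stopped training in the key–query parameterization remains open.

## A Basic Estimates

**The population risk.** From (1),
$$
\lambda_i+1/N\le1/g_i\le2(\lambda_i+1/N),\qquad \operatorname{tr}\Sigma\le4.
$$
Also $1\le R(\Gamma^*)\le R(0)\le2$. With $\theta_i=\lambda_i^2g_i\le\min\{\lambda_i,N\lambda_i^2\}$,
$$
\Delta(\Gamma)\ge\sum_i\theta_i(1-\Gamma_{ii}/g_i)^2.\tag{5}
$$
Let $\Gamma^{(k)}$ keep only the first $k$ diagonal entries of $\Gamma^*$. Then
$$
\Delta(\Gamma^{(k)})=\sum_{i>k}\theta_i\le N\lambda_{k+1}\le\frac Nk,\qquad\|\Gamma^{(k)}\|_{\rm op}\le N,\qquad\|\Gamma^{(k)}\|_p\le Nk^{1/p}.\tag{6}
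$$
We use the effective dimension $D(\tau)=\sum_{i,j}\min\{1,\lambda_i\tilde\lambda_j/\tau\}\le4/\tau$.

**Moments.** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ (Janson, 1997, Chapter 5). Suppose the scalar $f$ and all coordinates of the vectors $z,z'$ have degree at most eight. The Hölder and Minkowski inequalities give
$$
\mathbb E|z|^2|z'|^2\lesssim\mathbb E|z|^2\,\mathbb E|z'|^2,\qquad \mathbb Ef^2\lesssim(\mathbb E|f|)^2.\tag{7}
$$
The label $y$ has degree two and the entries of $\Phi$ have degree four.

**The empirical risk.** Let $G=-\nabla\hat R/2$, and let $\hat\Sigma$ be the empirical version of $\Sigma$. Given a deterministic $\Gamma^\circ$ with $\Delta(\Gamma^\circ)\le1$, put
$$
r=y-\langle\Phi,\Gamma^\circ\rangle,\qquad\Xi=G(\Gamma^\circ)-\Sigma(\Gamma^*-\Gamma^\circ).
$$
Then $\Xi$ is the centered average of $T$ copies of $r\Phi$, and
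$$
\Sigma\preceq\operatorname{Cov}(r\Phi)\preceq C\Sigma.\tag{8}
$$
The upper bound follows from (7). The lower bound holds for every $\Gamma^\circ$, because the query noise is independent of all other variables. Expanding the square gives
$$
\hat R(\Gamma^\circ+\Lambda)-\hat R(\Gamma^\circ)=\|\Lambda\|_{\hat\Sigma}^2-2\langle\Sigma(\Gamma^*-\Gamma^\circ),\Lambda\rangle-2\langle\Xi,\Lambda\rangle.\tag{9}
$$

**A three-level spectrum.** Let $s=\lfloor N/(256\varepsilon)\rfloor\ge N$ and $m\ge s$. Let $H(s,m)$ have five eigenvalues $1/20$, a bulk $S$ of $s$ eigenvalues $1/(4s)$, and a tail of $m$ eigenvalues $1/(4m)$. On the bulk $g_i\ge N/4$, so $\sum_{i\in S}\theta_i\ge N/(64s)\ge4\varepsilon$. By (5) and Jensen's inequality,
$$
\Delta(\Gamma)\le\varepsilon\ \Longrightarrow\ \sum_{i\in S}\Gamma_{ii}\ge\frac{sN}8\ \Longrightarrow\ \|\Gamma\|_p\ge\frac{Ns^{1/p}}8.\tag{10}
$$
This remains true if smaller eigenvalues are appended while $\operatorname{tr}H\le1$.

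**Lemma A.1 (Memorization).** *Let $N\ge13$ and $\max\{200,4T\}\le m\le d$. Let $\bar u$ consist of the first five coordinates of $u$.*

1. $\mathbb E|\bar u|^{-4}\lesssim\lambda_5^{-4}$.
2. *Fix $m$ coordinates whose eigenvalues are at least $\lambda$. Let $V\in\mathbb R^{T\times m}$ list these coordinates of the training queries. With probability at least $0.995$, $VV^\top\succeq m\lambda I/16$.*
3. *With probability at least $0.99$, some $M$ satisfies $\hat R(M)=0$ and $\|M\|_1\lesssim\lambda_5^{-1}\sqrt{T/(m\lambda_m)}$. Every solution of (4) then has $\|\hat\Gamma\|_p\le\|M\|_1$.*

*Proof.* (1) Let $\hat H=X^\top X/N$, with leading $5\times5$ block $\bar H$. Given $X$, the vector $u$ is centered Gaussian with covariance $\hat H^2+\hat H/N$. So the covariance of $\bar u$ is at least $\bar H^2$, and
$$
\mathbb E\big[|\bar u|^{-4}\,\big|\,X\big]\le(\operatorname{tr}\bar H^{-1})^4\,\mathbb E(\chi_5^2)^{-2}=(\operatorname{tr}\bar H^{-1})^4/3.
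$$
The $i$th diagonal entry of $\bar H^{-1}$ has the law of $N/(\lambda_i\chi^2_{N-4})$. For $N\ge13$ its fourth moment is $O(\lambda_i^{-4})$.

(2) The least singular value of a standard Gaussian $T\times m$ matrix is at least $\sqrt m-\sqrt T-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt m/4$.

(3) Form $V$ from the first $m$ coordinates. Let $L\in\mathbb R^{T\times5}$ have rows $y_t\bar u_t^\top/|\bar u_t|^2$. Let $M$ have leading $m\times5$ block $V^\top(VV^\top)^{-1}L$ and zeros elsewhere. Then $x_t^\top Mu_t=y_t$ for all $t$, and
$$
\|M\|_1^2\le5\|M\|_2^2\le80\|L\|_2^2/(m\lambda_m).
$$
Part 1 and Cauchy–Schwarz give $\mathbb E\|L\|_2^2\lesssim T\lambda_5^{-2}$, so Markov's inequality bounds $\|M\|_1$. For the last claim, compare the objective (4) at $\hat\Gamma$ and $M$. ∎

## B Proofs for the Linear Parameterization

### B.1 Proof of Theorem 4.1

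**Upper bound.** If $T\le N^3$, output zero. Otherwise run $\Gamma_t=\Gamma_{t-1}+\gamma G_t$. Convexity and (7) give
$$
\mathbb E\|\Gamma_t-\Gamma^{(k)}\|_2^2\le\mathbb E\|\Gamma_{t-1}-\Gamma^{(k)}\|_2^2-\gamma\big(\mathbb E\Delta(\Gamma_{t-1})-\Delta(\Gamma^{(k)})\big)+C\gamma^2\big(2+\mathbb E\Delta(\Gamma_{t-1})\big).
$$
Sum over $t$ and use (6). For $\gamma\le1/(2C)$, the average of $\Gamma_0,\dots,\Gamma_{T-1}$ has expected excess risk
$$
O\big(N/k+kN^2/(\gamma T)+\gamma\big).
$$
Take $k=\lceil T^{1/3}\rceil$ and $\gamma=N/(2CT^{1/3})$. Outputting this average is a method of the form (2).

**Lower bound.** Write $G_t=\Sigma(\Gamma^*-\Gamma_{t-1})+\xi_t$. The $\xi_t$ are martingale differences, with conditional covariance at least $\Sigma$ by (8). Induction on (2) gives deterministic polynomials $q_t$ such that
$$
\Gamma_T=\sum_{t=1}^Tq_t(\Sigma)(\Sigma\Gamma^*+\xi_t).
$$
Consider an eigenspace of $\Sigma$ with eigenvalue $\tau$ and dimension at least $m$. Let $\theta$ be its contribution to $\Delta(0)$, and put $z=\tau\sum_tq_t(\tau)$. Then
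$$
\mathbb E\Delta(\Gamma_T)\ge(1-z)^2\theta+m\tau^2\sum_tq_t(\tau)^2\ge(1-z)^2\theta+\frac{z^2m}T\ge\frac12\min\Big\{\theta,\frac mT\Big\}.\tag{11}
$$

We construct $H$ with trace one, so that $\tilde\lambda_i=\varphi(\lambda_i)$ for $\varphi(\lambda)=\lambda(2/N+(1+1/N)\lambda)$. Let $s=\max\{N,\lceil T^{1/3}\rceil\}$, and define $\rho$ and $\tau$ by
$$
\rho\,\varphi(1/4)=\tfrac1{4s}\,\varphi\big(\tfrac1{4s}\big)=\tau.
$$
Then $\rho\le\min\{1/(4s),\,4/(s^2N)\}$, so $m=\lfloor1/(4\rho)\rfloor\ge s^2N/32$. Give $H$ one eigenvalue $1/4$, $s$ eigenvalues $1/(4s)$, $m$ eigenvalues $\rho$, and one more that completes the trace.

The $\tau$-eigenspace contains the $m$ entries with row eigenvalue $\rho$ and column eigenvalue $1/4$. It also contains the $s$ diagonal entries with eigenvalue $1/(4s)$, so $\theta\ge N/(64s)$. Since $m/T\ge N/(32s)$, (11) proves the claim. ∎

### B.2 Proof of Theorem 4.2

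Use $H(s,m)$ with $m=4\max\{T,s\}$. Since $\mathbb E\langle x_S,u_S\rangle^2\lesssim1/(sN)$, Lemma A.1(1), (7) and Markov's inequality give
$$
\sum_t\langle x_{t,S},u_{t,S}\rangle^2/|\bar u_t|^2\lesssim T/(sN)
$$
with probability at least $0.95$. Assume this event, together with Lemma A.1(2) for the tail coordinates.

Suppose $\Gamma=\sum_tc_t\Phi_t$ has $\Delta(\Gamma)\le\varepsilon$. Consider its block in the tail rows and first five columns. Its squared Frobenius norm is at least $\sum_tc_t^2|\bar u_t|^2/64$ by Lemma A.1(2), and at most $Cm\varepsilon$ by (1). Hence (10) and Cauchy–Schwarz give
$$
\Big(\frac{sN}8\Big)^2\le\Big(\sum_tc_t\langle x_{t,S},u_{t,S}\rangle\Big)^2\lesssim m\varepsilon\cdot\frac T{sN}\lesssim\frac{mT}{s^2}.
$$
So $\max\{T,s\}\gtrsim s^2N$. For $N\ge N_0$ this forces $T\gtrsim N^3/\varepsilon^2$. ∎

## C Proof of Proposition 5.1

Let $J=-\nabla\hat R(\Gamma)$ and fix one head. Stationarity gives $\eta Q=vKJ^\top$ and $\eta K=vQJ$. We claim that $|v|\|J\|_{\rm op}\le\eta$.

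If $Q$ is square and invertible, these equations give $v^2JJ^\top=\eta^2I$. Otherwise some unit vector $z$ has $z^\top Q=0$, and therefore $z^\top K=0$. For unit vectors $b,b'$, move to $(Q+tzb^\top,K+tzb'^\top)$. The objective changes by $t^2(\eta-v\,b^\top Jb')+O(t^4)$, so the claim follows from second-order stationarity.

The stationarity equations also give
$$
\langle J,vQ^\top K\rangle=\eta\|Q\|_2^2=\eta\|K\|_2^2\ge\eta\|Q^\top K\|_1\ge\|J\|_{\rm op}\|vQ^\top K\|_1.
$$
Summing over heads yields $\langle J,\Gamma\rangle\ge\|J\|_{\rm op}\|\Gamma\|_1$. This is the optimality condition for (4) with weight $\|J\|_{\rm op}$. If $J=0$, then $\Gamma=0$ and every weight works. If all $v_h=1$, we have $\|J\|_{\rm op}\le\eta$ and $\langle J,\Gamma\rangle\ge\eta\|\Gamma\|_1$, so the weight $\eta$ works. ∎

## D An Upper Bound for Every Spectrum

This appendix combines effective dimension (Caponnetto and De Vito, 2007) with a one-sided empirical-process bound in the style of Mendelson (2015).

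**Proposition D.1.** *Let $\Gamma^\circ=\Gamma^{(k)}$ satisfy $\Delta(\Gamma^\circ)\le\varepsilon\le1$. Put $B=Nk^{1/p}$ and $\eta=\varepsilon/B^p$. In each case below, with probability at least $0.9$, every solution has $\Delta(\hat\Gamma)\lesssim\varepsilon$.*

1. *The problem is (4), and $T\ge C\,D(\varepsilon/B^2)/\varepsilon$.*
2. *The problem is (4) restricted to $\|\Gamma\|_{\rm op}\le N$, with $k\ge N$ and $T\ge CkN/\varepsilon^2$.*

*Proof.* Let $\tau=\varepsilon/B^2$. In the two cases use, respectively, the norms
$$
\Omega(\Lambda)=\sqrt{D(\tau)/T}\,\|\Lambda\|_{\Sigma+\tau},\qquad\Omega(\Lambda)=\big(\|\Lambda\|_{\rm op}+\|\Lambda\|_2/\sqrt N\big)/\sqrt T.
$$
Every centered random matrix $Z$ with covariance at most $\Sigma/T$ satisfies
$$
\mathbb E\sup_{\Omega(\Lambda)\le1}\langle Z,\Lambda\rangle\le4.\tag{12}
$$
For the first norm this follows from $\mathbb E\|Z\|^2_{(\Sigma+\tau)^{-1}}\le D(\tau)/T$. For the second, split the columns:
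$$
\langle Z,\Lambda\rangle\le\|\Lambda\|_{\rm op}\sum_{\lambda_j\ge1/N}|Ze_j|+\|\Lambda\|_2\Big(\sum_{\lambda_j<1/N}|Ze_j|^2\Big)^{1/2}.
$$
Then use $\mathbb E|Ze_j|^2\le\tilde\lambda_j/T\le4\lambda_j\max\{\lambda_j,1/N\}/T$.

By (8) and (12), $|\langle\Xi,\Lambda\rangle|\lesssim\Omega(\Lambda)$ for all $\Lambda$, with probability at least $0.98$. Symmetrization, contraction and (12) give
$$
\mathbb E\sup_{\Omega(\Lambda)\le1}\Big(\mathbb E|\langle\Phi,\Lambda\rangle|-\frac1T\sum_t|\langle\Phi_t,\Lambda\rangle|\Big)\le8.
$$
With (7), this implies $\|\Lambda\|_{\hat\Sigma}\ge c\|\Lambda\|_\Sigma-C\Omega(\Lambda)$ for all $\Lambda$, with probability at least $0.98$. Also $\hat R(0)\le40$ with probability at least $0.95$. Assume these three events.

Put $\Lambda=\hat\Gamma-\Gamma^\circ$ and $P=\eta\|\hat\Gamma\|_p^p\le\hat R(0)\le40$. Comparing the objective at $\hat\Gamma$ and $\Gamma^\circ$ through (9) gives
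$$
c\|\Lambda\|_\Sigma^2+P\le C\big(\varepsilon+\Omega(\Lambda)+\Omega(\Lambda)^2\big).\tag{13}
$$
In case 1 we have $\varepsilon\|\Lambda\|_2/B\le2\varepsilon+P$, so
$$
\Omega(\Lambda)\le\sqrt{D(\tau)/(T\varepsilon)}\,\big(\sqrt\varepsilon\|\Lambda\|_\Sigma+2\varepsilon+P\big).
$$
In case 2 we have $\|\Lambda\|_{\rm op}\le2N$ and $\|\hat\Gamma\|_2^2\le N^{2-p}\|\hat\Gamma\|_p^p=kN^2P/\varepsilon$, so
$$
\Omega(\Lambda)\le\sqrt{kN/(T\varepsilon^2)}\,(4\varepsilon+P).
$$
Since $P\le40$, both cases give $\Omega(\Lambda)+\Omega(\Lambda)^2\le\alpha(\|\Lambda\|_\Sigma^2+\varepsilon+P)$. Here $\alpha$ is as small as we wish if the constant in the condition on $T$ is large. Absorbing these terms in (13) gives $\|\Lambda\|_\Sigma^2\lesssim\varepsilon$, and hence $\Delta(\hat\Gamma)\lesssim\varepsilon$. ∎

## E Accurate Solutions Have Small Norm

**Proposition E.1.** *There are $\delta\in(0,1/4)$ and $C_0\ge200$, depending only on a lower bound for $\lambda_5$, with the following property. Let $N\ge13$, $d\ge4T$ and $\kappa\in(0,1]$. Let $\Gamma^\circ$ be deterministic with $\Delta(\Gamma^\circ)\le\varepsilon$. Suppose an integer $m$ satisfies*
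$$
C_0(1+\varepsilon T/\kappa)\le m\le T,\qquad\kappa D(\kappa\lambda_j)\le\delta j\quad\text{for }j\in\{m,4T\}.\tag{14}
$$
*Then with probability at least $0.9$, for all $\eta>0$, every solution of (4) with $\Delta(\hat\Gamma)\le\varepsilon$ satisfies*
$$
\|\hat\Gamma\|_p\le\max\Big\{2\|\Gamma^\circ\|_p,\ C_0\sqrt{m/(T\lambda_m)}\Big\}.
$$

*Proof.* In this proof $c$ and $C$ may depend on the lower bound for $\lambda_5$, but not on $\delta$, $C_0$ or $\kappa$. Put
$$
\nu_j=\sqrt{j\lambda_j/T},\qquad\tau=\kappa\lambda_{4T},\qquad\bar\varepsilon=\varepsilon/\kappa\le m/(C_0T).
$$
Define the linear map $\pi\Lambda=\big(\Lambda_{i1}/(\lambda_i\tilde\lambda_1)^{1/2}\big)_{i\le m}$, and set
$$
w=\pi\Xi,\qquad Z=\pi(\hat\Sigma-\Sigma)(\Sigma+\tau)^{-1/2}.
$$

**A good event.** For large $C_0$, the following hold together with probability at least $0.9$. None of them involves $\eta$.

- (a) Some $M$ has $\hat R(M)=0$ and $\|M\|_p\le C/\nu_{4T}$.
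- (b) $\|\Xi\|^2_{(\Sigma+\kappa\lambda_j)^{-1}}\le C\delta j/(\kappa T)$ for $j\in\{m,4T\}$.
- (c) $\hat R(\Gamma^\circ)\ge1/2$.
- (d) $|w|^2\ge m/(2T)$ and $|Z^\top w|^2\le Cm/(\kappa T)$.

Item (a) is Lemma A.1(3). Item (b) follows from (8), (14) and Markov's inequality. For (c), the variable $\hat R(\Gamma^\circ)$ has mean at least one and variance $O(1/T)$.

For (d), let $\bar Y,\bar W$ be the averages of $T$ independent copies of a centered pair $(Y,W)$, where $Y$ is a matrix and $W$ a vector. Separating the diagonal and off-diagonal terms of the double sum gives $\mathbb E\bar Y^\top\bar W=\mathbb E[Y^\top W]/T$ and
$$
\mathbb E\big|\bar Y^\top\bar W-\mathbb E\bar Y^\top\bar W\big|^2\le\frac{\mathbb E|Y^\top W|^2}{T^3}+\frac{2\|\operatorname{Cov}W\|_{\rm op}\,\mathbb E\|Y\|_2^2}{T^2}.\tag{15}
$$
Regard $z=\pi\Phi$ and $z'=(\Sigma+\tau)^{-1/2}\Phi$ as vectors. They satisfy
$$
\mathbb Ezz^\top=I_m,\qquad\mathbb Ez'z'^\top\preceq I,\qquad\mathbb E|z'|^2\le D(\tau)\le T/\kappa.
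$$
Take $W=rz-\mathbb E[rz]$. Then $\bar W=w$, and $I\preceq\operatorname{Cov}W\preceq CI$ by (8).

First apply (15) with $Y=W$. By (7) and $m\le T$, the variable $|w|^2$ has mean at least $m/T$ and variance at most $Cm/T^2$. Since $m\ge C_0$, Chebyshev's inequality gives the first half of (d).

Next take $Y=zz'^\top-\mathbb Ezz'^\top$, so that $\bar Y=Z$. By (7),
$$
\mathbb E\|Y\|_2^2\le CmT/\kappa,\qquad\mathbb E|Y^\top W|^2\le Cm^2T/\kappa.
$$
For each unit vector $b$ we have $\mathbb E|Yb|^2\le\mathbb E|z|^2\langle z',b\rangle^2\le Cm$. Cauchy–Schwarz then gives $|\mathbb EY^\top W|\le Cm$. So (15) yields $\mathbb E|Z^\top w|^2\le Cm/(\kappa T)$, and Markov's inequality completes (d).

**A basic inequality.** Work on the good event. Let $\hat\Gamma$ be a solution with $\Delta(\hat\Gamma)\le\varepsilon$ and $B:=\|\hat\Gamma\|_p>2\|\Gamma^\circ\|_p$. By the first-order conditions, $\hat\Gamma$ also minimizes $\hat R+\mu\|\cdot\|_p$, where $\mu=p\eta B^{p-1}>0$. The dual norm of $2G(\hat\Gamma)$ is therefore at most $\mu$, and in particular
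$$
2|G(\hat\Gamma)e_1|\le\mu.\tag{16}
$$
The matrix $\Lambda=\hat\Gamma-\Gamma^\circ$ has $\|\Lambda\|_\Sigma\le2\sqrt\varepsilon$ and $\|\Lambda\|_2\le2B$. For $j\in\{m,4T\}$, optimality, (9), (b) and $\varepsilon\le\bar\varepsilon\le j/T$ give
$$
\frac{\mu B}2\le\hat R(\Gamma^\circ)-\hat R(\hat\Gamma)\le4\varepsilon+2\langle\Xi,\Lambda\rangle\le C\sqrt{\bar\varepsilon j/T}+C\sqrt\delta\,\nu_jB.\tag{17}
$$

**The first barrier.** Comparing $\hat\Gamma$ with $M$ gives
$$
\hat R(\hat\Gamma)+\mu B\le C\mu/\nu_{4T}.\tag{18}
$$
Hence $\nu_{4T}B\le C$. By (c) and (17) with $j=4T$,
$$
\hat R(\hat\Gamma)\ge1/2-C\sqrt{\bar\varepsilon}-C\sqrt\delta\ge1/4,
$$
provided $C_0$ is large and $\delta$ is small. Now (18) gives $\mu\ge c\nu_{4T}$. For small $\delta$, the last term of (17) can then be absorbed on the left, leaving $\nu_{4T}B\le C\sqrt{\bar\varepsilon}$. Consequently
$$
\|\Lambda\|^2_{\Sigma+\tau}\le4\varepsilon+\kappa\nu_{4T}^2B^2\le C\varepsilon.\tag{19}
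$$

**The second barrier.** Since $G(\hat\Gamma)=G(\Gamma^\circ)-\hat\Sigma\Lambda$,
$$
\pi G(\hat\Gamma)=w+\pi\Sigma(\Gamma^*-\hat\Gamma)-Z(\Sigma+\tau)^{1/2}\Lambda.
$$
The middle term has norm at most $\sqrt\varepsilon$ by (1). Take the inner product with $w/|w|$ and use (d) and (19). For large $C_0$,
$$
|\pi G(\hat\Gamma)|\ge\sqrt{m/(2T)}-C\sqrt{\bar\varepsilon}\ge\tfrac12\sqrt{m/T}.
$$
Since $\tilde\lambda_1\ge\lambda_5^2$, (16) gives
$$
\mu\ge2(\lambda_m\tilde\lambda_1)^{1/2}|\pi G(\hat\Gamma)|\ge c\nu_m.
$$
Finally, use (17) with $j=m$ and absorb its last term. This gives $\nu_mB\le C\sqrt{\bar\varepsilon m/T}\le Cm/T$, which is the stated bound. ∎

## F Proofs of the Weight Decay Theorems

### F.1 Proof of Theorem 5.2

For part 1, apply Proposition D.1(1) with $k=\lceil N/\varepsilon\rceil$ and $D(\tau)\le4/\tau$. The condition on $T$ holds once $T\ge CB^2/\varepsilon^2\asymp(N/\varepsilon)^{2+2/p}$. Rescale $\varepsilon$ by a constant.

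For part 2, let $s=\lfloor N/(256\varepsilon)\rfloor$. If $T<2s$, use $H(s,8s)$. Lemma A.1(3) gives $\|\hat\Gamma\|_p\lesssim\sqrt s$, so (10) rules out $\Delta(\hat\Gamma)\le\varepsilon$ when $N\ge N_0$.

Now let $T\ge2s$. Take $\delta$ and $C_0$ from Proposition E.1 for $\lambda_5=1/20$, and put
$$
\kappa=\delta/60,\qquad\varepsilon'=N/s,\qquad m=\max\big\{2s,\lceil C_0(1+\varepsilon'T/\kappa)\rceil\big\}.
$$
Then $\varepsilon\le\varepsilon'\le512\varepsilon$. Also $m\le T$ if $\varepsilon_0$ is small and $N_0$ is large.

The matrix $H(s,m)$ has at most $2m$ eigenvalues. Append $4T$ eigenvalues equal to $\kappa/(4T)$. The resulting $H$ has
$$
\operatorname{tr}H\le1,\qquad4T\le d\le6T,\qquad\lambda_m=\frac1{4m},\qquad\lambda_{4T}=\frac\kappa{4T}.
$$
We have $\tilde\lambda_j\le1$ for $j\le5$, and $\sum_{j>5}\tilde\lambda_j\le4/N$. Therefore
$$
\tau D(\tau)\le5\sum_i\min\{\tau,\lambda_i\}+4/N.
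$$
At $\tau=\kappa\lambda_m$ this is at most $7.5\kappa+4/N\le\delta m\lambda_m$. At $\tau=\kappa\lambda_{4T}$ it is at most $7.5\kappa^2+4/N\le\delta\cdot4T\lambda_{4T}$. Both inequalities use $N\ge N_0$. So (14) holds with $\varepsilon'$ in place of $\varepsilon$.

Apply Proposition E.1 with $\Gamma^\circ=\Gamma^{(5)}$, which has $\Delta(\Gamma^\circ)\le\varepsilon'$ and $\|\Gamma^\circ\|_p\le100$. On its event, a solution with $\Delta(\hat\Gamma)\le\varepsilon$ must satisfy, by (10),
$$
Ns^{1/p}\lesssim1+m/\sqrt T\lesssim\sqrt s+N\sqrt T/s.
$$
For $N\ge N_0$ this forces $T\gtrsim s^{2+2/p}$. ∎

### F.2 Proof of Theorem 5.3

**The effective dimension.** We claim that $D(\tau)\lesssim\tau^{-1/a}$ for $N^{-5a}\le\tau\le1$. For each $j$,
$$
\sum_i\min\{1,\lambda_i\tilde\lambda_j/\tau\}\lesssim\min\big\{\tilde\lambda_j/\tau,\ (\tilde\lambda_j/\tau)^{1/a}\big\}.
$$
Since $\tilde\lambda_j^{1/a}\lesssim j^{-2}+N^{-1/a}/j$, the indices $j\le\tau^{-1/a}$ contribute $O\big(\tau^{-1/a}(1+N^{-1/a}\log N)\big)$. Since $\tilde\lambda_j\lesssim j^{-a}$, the remaining indices contribute $O(\tau^{-1/a})$. This proves the claim.

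**Part 1.** Apply Proposition D.1(1) with $k=\lceil\alpha N^{1/a}\rceil$ and $\varepsilon=\sum_{i>k}i^{-a}$. For a large constant $\alpha$, the resulting excess risk is at most $A\varepsilon_N$. Here $\varepsilon/B^2\asymp N^{-3-(2/p-1)/a}$, so $D(\varepsilon/B^2)/\varepsilon\lesssim T_p$.

**Part 2.** For $i\le N^{1/a}$ we have $g_i\asymp i^a$ and $\theta_i\asymp i^{-a}$. Let $k=\lfloor\alpha N^{1/a}\rfloor$, now with a small constant $\alpha$. By (5),
$$
\Delta(\Gamma)\le A\varepsilon_N\ \Longrightarrow\ \Gamma_{ii}\ge g_i/2\ \text{ for at least half of the }i\in(k,2k],\tag{20}
$$
since otherwise $\Delta(\Gamma)\gtrsim\alpha^{1-a}\varepsilon_N$. Any such $\Gamma$ has $\|\Gamma\|_p\gtrsim k^{a+1/p}\asymp N^{1+1/(ap)}$.

Take $\Gamma^\circ=\Gamma^{(k')}$ with $k'=\lfloor\alpha'k\rfloor$. Its norm is $O(k'^{\,a+1/p})$. So for a small constant $\alpha'$, every such $\Gamma$ has $\|\Gamma\|_p>2\|\Gamma^\circ\|_p$. Put $\varepsilon=\max\{A\varepsilon_N,\Delta(\Gamma^\circ)\}\asymp\varepsilon_N$.

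If $T<2C_0+2$, Lemma A.1(3) bounds all solutions by a constant, which settles this case for large $N$. Otherwise note that $T\le N^4$. For fixed $\kappa$ and large $N$, the claim above gives
$$
\kappa D(\kappa\lambda_j)\le C\kappa^{1-1/a}j\qquad\text{for all }j\le4T,
$$
with $C$ independent of $\kappa$. Choose $\kappa$ so that $C\kappa^{1-1/a}\le\delta$. Then $m=\lceil C_0(1+\varepsilon T/\kappa)\rceil$ satisfies (14) for large $N$. On the event of Proposition E.1, a solution with $\Delta(\hat\Gamma)\le A\varepsilon_N$ requires
$$
N^{2+2/(ap)}\lesssim(1+\varepsilon T)^{1+a}/T.
$$
For large $N$ this forces $\varepsilon T\ge1$. It follows that $T^a\gtrsim N^{2+2/(ap)}\varepsilon_N^{-1-a}=T_p^a$.

**Part 3.** The mean of the SGD iterate satisfies, for $i>k$,
$$
\mathbb E(\Gamma_T)_{ii}=g_i\Big(1-\prod_t(1-\gamma_t\lambda_i\tilde\lambda_i)\Big)\le\frac{g_iT\lambda_i\tilde\lambda_i}{\operatorname{tr}\Sigma}\lesssim\frac{g_iT}{N^3}.
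$$
Since $\Delta(\mathbb E\Gamma_T)\le\mathbb E\Delta(\Gamma_T)$, (20) forces $T\gtrsim N^3$. ∎

### F.3 Proof of Theorem 5.4

Part 1 is Proposition D.1(2) with $k=\lceil N/\varepsilon\rceil$, after rescaling $\varepsilon$.

For part 2, let $d=s=\lfloor N/(16\varepsilon)\rfloor\ge N$ and $H=I/s$. Then $\Gamma^*=gI$ and $\Delta(0)\ge4\varepsilon$. So $\Delta(\Gamma)\le\varepsilon$ implies $\|\Gamma/g-I\|_2\le\sqrt s/2$.

Concentration of Haar measure on $SO(s)$ gives $\mathbb P(\operatorname{tr}U\ge s/2)\le e^{-cs^2}$ (Meckes, 2019, Chapter 5). A maximal packing therefore contains at least $e^{cs^2}$ rotations at pairwise Frobenius distance greater than $\sqrt s$. Let $P_U$ be the law of a prompt and its label after the query is rotated by $U$. On data from $P_U$, rounding $\hat\Gamma/g$ to the packing recovers $U$ with probability at least $\mathbb P(\Delta(\hat\Gamma)\le\varepsilon)$, by equivariance.

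Let $P_0$ keep the law of the context and query but draw $y\sim\mathcal N(0,2)$ independently. It is invariant under rotations of the query, so $\mathrm{KL}(P_U\|P_0)=\mathrm{KL}(P_I\|P_0)$. Under $P_I$, the conditional law of $y$ is
$$
\mathcal N(\hat\beta^\top x,\ 1+x^\top\Psi x),
$$
where $\hat\beta$ is the posterior mean and $\Psi=(I+X^\top X)^{-1}$. We have $\operatorname{tr}(I-\Psi)\le N$ and $\mathbb E|\hat\beta|^2=\mathbb E\operatorname{tr}(I-\Psi)$. Using $z-1-\log z\le(z-1)^2$ for $z\ge1/2$,
$$
\mathrm{KL}(P_I\|P_0)\le\mathbb E(\hat\beta^\top x)^2+\mathbb E(x^\top\Psi x-1)^2\le\frac Ns+\frac2s+\frac{N^2}{s^2}\le\frac{4N}s.
$$
Fano's inequality now gives
$$
\mathbb P\big(\Delta(\hat\Gamma)\le\varepsilon\big)\le\frac{4TN/s+\log2}{cs^2}.
$$
This is at most $0.1$ when $N\ge N_0$ and $T$ is below a small constant times $s^3/N\asymp N^2/\varepsilon^3$. ∎
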